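# Classes of Finite MDPs Admit Self-Optimising Policies Exactly When Their Small Subclasses Do

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergodicity is enough for a class of finite Markov decision processes (MDPs) to admit a self-optimising policy, but it is not necessary. We find the exact condition for an arbitrary class of stationary MDPs that share $n$ perceptions, $a$ actions, a reward function and a starting perception. Such a class admits a self-optimising policy if and only if each of its subclasses with at most $a^{n-1}$ members does, and this number is sharp for all $n,a\ge 2$. We also characterise the classes that admit a self-optimising *sequence* of policies, one for each lifetime. For sequences the same test is valid when the class is $\sigma$-compact, it fails in general, and its validity for classes of size $\aleph_1$ is independent of ZFC.

## 1 Introduction

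An agent that can undo all of its mistakes can afford to try everything. Legg and Hutter [10] use this idea to build a policy whose average reward becomes optimal in every finite ergodic MDP. They stress that they obtain one policy, and that this is more than the sequence of policies known before [8]. Two questions arise. What exactly must a class of MDPs satisfy if mistakes cannot always be undone? And how much more does one policy demand of the class than a sequence does?

We answer both questions for arbitrary classes of stationary MDPs with a common finite perception space of size $n$, finite action space of size $a$, reward function and starting perception. The only obstacle to a self-optimising policy is a finite arrangement of at most $a^{n-1}$ environments, which we call a *trap*. If there is no trap, then the policy of [10] succeeds once certain actions are withheld from it. Consequently one finite list of policies serves every class that can be served at all.

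For sequences what matters is the *width* of a trap, which measures how easily its environments can be told apart. A sequence exists exactly when the class is an increasing union of subclasses, in each of which the widths of traps at the start are bounded away from zero. For $\sigma$-compact classes this is again a test on $a^{n-1}$ environments at a time. In general not even all the countable subclasses decide the matter.

The closest earlier work is on multiple-environment MDPs [13, 15, 4]. It gives algorithms that decide, for a *finite* list of MDPs, whether a reachability or parity objective can be met in all of them with probability 1, or with probability arbitrarily close to 1. We borrow two of its ideas in Section 5. Our results concern optimal average reward and classes of any size, and to our knowledge the sharp bound $a^{n-1}$ is new even for finite classes. For countable classes of general environments, Ryabko and Hutter [14] give sufficient conditions for self-optimisation, and Hutter [8] shows that Bayes-optimal policies form a self-optimising sequence whenever one exists. Theorem 6.3 decides when one exists for countable classes of the MDPs considered here.

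For a row of probabilities $p$ and a function $f$ we write $pf:=\sum_x p(x)f(x)$. We put $\operatorname{sp}(f):=\max f-\min f$, and $\|\cdot\|$ is the maximum norm. A set is $F_\sigma$ if it is a countable union of closed sets, and $\sigma$-compact if it is a countable union of compact sets.

## 2 Markov Decision Processes

We fix a finite perception space $\mathcal X$ of size $n\ge2$, a finite action space $\mathcal Y$ of size $a\ge2$, and a starting perception $x_0$. As in [10] the reward is part of the perception, so it is a known function $r:\mathcal X\to[0,1]$.

**2.1 Definition.** An **environment** $\mu$ assigns to each **pair** $(x,y)\in\mathcal X\times\mathcal Y$ a probability distribution $\mu_{xy}$ on $\mathcal X$. In cycle $k\ge 1$ a **policy** $\pi$ chooses an action $y_k$, possibly at random, on the basis of the whole history. We say that the pair $(x_{k-1},y_k)$ is played. The environment then draws $x_k$ from $\mu_{x_{k-1}y_k}$. A **class** is any set of environments.

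A transition $(x,y,x')$ is **possible** in $\mu$ if $\mu_{xy}(x')>0$, and $\delta_\mu$ is the least probability of a possible transition. One perception is **reachable** from another if a path of zero or more possible transitions leads to it. An environment is **ergodic** if every perception is reachable from every other. The definition in [10] speaks of observations, and we apply it to whole perceptions, as the proofs there do.

An environment that is not ergodic still has ergodic parts, known elsewhere as end components [5].

**2.2 Definition.** Let $J$ be a non-empty set of pairs and let $Z(J)$ be the set of perceptions occurring in them. We call $J$ an **ergodic component** of $\mu$ if the possible transitions from pairs in $J$ stay in $Z(J)$ and make $Z(J)$ strongly connected.

## 3 Expected Value and Loss

Let $V^{\pi\mu}_{1m}:=\mathbf E\sum_{k=1}^m r(x_k)$. We use the multichain optimality equations in the following form (see Section 9.1 of [12]).

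**3.1 Theorem.** *For every finite MDP $\mu$, in which the available actions may depend on the perception, there are functions $g_\mu$ and $h_\mu$ such that for all pairs*

$$d(x,y):=g_\mu(x)-\mu_{xy}g_\mu\ \ge 0, \tag{1}$$

$$s(x,y):=g_\mu(x)+h_\mu(x)-\mu_{xy}(r+h_\mu)\ \ge 0. \tag{2}$$

*Some deterministic stationary policy plays only pairs with $d=s=0$.*

Write $d_k$ and $s_k$ for the values at the pair played in cycle $k$. Taking expectations in (2), summing over the cycles and using $\mathbf E g_\mu(x_k)=g_\mu(x_0)-\sum_{i\le k}\mathbf E d_i$, we obtain for every policy

$$L^{\pi\mu}_m:=m\,g_\mu(x_0)-V^{\pi\mu}_{1m}=\mathbf E\sum_{k=1}^m\big(s_k+(m-k)d_k\big)+\mathbf E h_\mu(x_m)-h_\mu(x_0). \tag{3}$$

The same identity holds from any start. Thus $g_\mu(x)\in[0,1]$ is the optimal long run average value from $x$, and the policy of Theorem 3.1 attains it. We call $L^{\pi\mu}_m$ the **loss**. It is at least $-\operatorname{sp}(h_\mu)$.

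**3.2 Definition.** A class $\mathcal C$ **admits a self-optimising policy** if there is a policy $\pi$ with $\frac1mL^{\pi\mu}_m\to0$ for all $\mu\in\mathcal C$. It **admits a self-optimising sequence** if there are policies $\pi_1,\pi_2,\dots$ with $\frac1mL^{\pi_m\mu}_m\to0$ for all $\mu\in\mathcal C$.

**3.3 Lemma.** *The function $g_\mu$ is constant on $Z(J)$ for every ergodic component $J$. If $d(x,y)>0$, then there is a perception from which $x$ is not reachable.*

**Proof.** Let $z$ minimise $g_\mu$ on $Z(J)$. By (1), all successors of $z$ under pairs of $J$ are minimisers too. Strong connectivity gives the first claim.

In the same way, no possible transition leaves the set of minimisers of $g_\mu$ on $\mathcal X$. If $x$ is reachable from every perception, then $x$ and its successors lie in this set, and so $d(x,y)=0$. □

Let $g^J_\mu$ be the optimal long run average value when only pairs of $J$ may be played. By the lemma, applied to this restricted MDP, it does not depend on the start in $Z(J)$. We can now name two ways in which a policy may fail.

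**3.4 Definition.** A pair is **fatal** in $\mu$ if $d(x,y)>0$. An ergodic component $J$ of $\mu$ is **poor** if $g^J_\mu<g_\mu(x)$ for $x\in Z(J)$. The **type** of $\mu$ is the list of its possible transitions, its fatal pairs and its poor components.

**3.5 Lemma.** *For each environment $\mu$ there are constants $c_\mu>0$ and $b_\mu$ such that, for every policy $\pi$ and all $1\le t\le m$,*

$$L^{\pi\mu}_m\ \ge\ c_\mu\, t\,\Pr(F)-b_\mu,$$

*where $F$ is either of the following events.*

*(a) A fatal pair is played in the first $m-t$ cycles.*

*(b) For a given poor component $J$ and stopping time $\tau$, we have $\tau\le m-t$ and the pairs played in cycles $\tau+1,\dots,\tau+t$ all lie in $J$.*

**Proof.** Case (a) follows from (3), with the least positive value of $d$ as the constant.

For (b), let $h^J_\mu$ be the function that Theorem 3.1 gives for the MDP restricted to $J$. Put $f:=h_\mu-h^J_\mu$ and $\gamma:=g_\mu-g^J_\mu>0$ on $Z(J)$. Inequality (2) for the restricted MDP shows that

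$$s(x,y)\ \ge\ \gamma+f(x)-\mu_{xy}f\qquad\text{for }(x,y)\in J.$$

Let $I_k$ indicate that $\tau<k$ and that the pairs played in cycles $\tau+1,\dots,k$ lie in $J$. It is determined before $x_k$ is drawn, so

$$\mathbf E\sum_{k=1}^m s_k\ \ge\ \gamma\,\mathbf E\sum_{k=1}^m I_k+\mathbf E\sum_{k=1}^m I_k\big(f(x_{k-1})-f(x_k)\big)\ \ge\ \gamma t\Pr(F)-\operatorname{sp}(f).$$

The last sum telescopes because the cycles with $I_k=1$ are consecutive. Now apply (3). There are finitely many components, so one choice of constants serves all cases. □

The next lemma is needed only for sequences.

**3.6 Lemma.** *The set of all environments is an increasing union of compact sets $\Omega_k$, on each of which the type is locally constant.*

**Proof.** Consider the environments with a given set of possible transitions. They have the same ergodic components, and each deterministic stationary policy has the same recurrent classes in all of them. Its stationary distributions and absorption probabilities are the unique solutions of linear systems, so its long run average value is continuous in $\mu$. Taking maxima over these policies, $g_\mu$ and $g^J_\mu$ are continuous on this set of environments.

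Let $\Omega_k$ consist of those $\mu$ for which every transition probability, every $d(x,y)$, and every difference $g_\mu(x)-g^J_\mu$ with $x\in Z(J)$ lies in $\{0\}\cup[\frac1k,1]$. If a sequence in $\Omega_k$ converges to $\mu$, then its members eventually have the same possible transitions as $\mu$. All the numbers just listed therefore converge. Hence $\mu\in\Omega_k$, and the members eventually have the type of $\mu$. □

## 4 Analysis of Traps

Imagine an agent in a room. One environment in the class makes it costly to stay there for ever. For every way out, some environment makes that way fatal, or the way may lead to another room of the same sort. The following recursive definition makes this precise.

**4.1 Definition.** A **trap** is a finite tree built as follows. Its root has a **room** $Z\subseteq\mathcal X$ and a set $J$ of **internal** pairs. Either $Z$ is a single perception and $J$ is empty, or an environment $\nu$, the **lure**, is given, $J$ is a poor component of $\nu$, and $Z=Z(J)$. The other pairs of $Z\times\mathcal Y$ are **exits**. To each exit $(z,y)$ is attached either

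(a) an environment in which $(z,y)$ is fatal, or

(b) a trap $T'$ and a perception $z'$ in the room of its root, such that $(z,y,z')$ is possible in all environments of $T'$, and no room of $T'$ meets $Z$.

The **environments of the trap** are the lure, the attached environments and the environments of the attached traps. We require that every transition from an internal pair that is possible in the lure is possible in all of them.

A trap is **at** $x$ if $x$ lies in the room of its root, and **in** a class if all its environments belong to that class. Each occurrence of an environment in the tree is a **label**. Every subtree of a trap is again a trap.

**4.2 Definition.** The **width** of a trap is the largest of the widths of its attached traps and the numbers $\|\mu_{xy}-\nu_{xy}\|$, where $(x,y)\in J$ and $\mu$ is an environment of the trap. It is 0 if there are no such numbers.

Replacing each label by its type gives the **skeleton** of the trap. Any labelling with the same skeleton is again a trap, although its width may differ.

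**4.3 Lemma.** *Every node of a trap has an exit, and the rooms along any branch contain at most $n-1$ perceptions in total. A trap has at most $a^{n-1}$ labels.*

**Proof.** If a node had no exit then $J=Z\times\mathcal Y$. No action could leave $Z$ in the lure, so $J$ would not be poor.

Follow a branch to a node without children. This node has an exit $(z,y)$ that is fatal in an attached environment $\mu$. Since $\mu$ is an environment of every trap along the branch, each room on the branch is strongly connected in $\mu$, and is joined to the next room by a possible transition. So $z$ is reachable in $\mu$ from all these rooms. By Lemma 3.3 they do not cover $\mathcal X$, and they are disjoint.

Let the depth of a trap be the largest total size of the rooms along a branch. We show by induction that a trap of depth $D$ has at most $a^D$ labels. If $J$ is empty there are $a$ exits, each carrying at most $a^{D-1}$ labels. Otherwise let $u:=|Z|$. Each perception of $Z$ has an internal pair, so there are at most $u(a-1)$ exits. Counting the lure, the number of labels is at most

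$$1+u(a-1)a^{D-u}\ \le\ \big(1+u(a-1)\big)a^{D-u}\ \le\ a^D$$

by Bernoulli's inequality. □

In particular there are only finitely many skeletons.

To see what a trap at $x_0$ does to a policy $\pi$, we let $\pi$ **play against the trap**, starting from $x_0$ at the root.

- When $\pi$ plays an internal pair, the next perception is drawn according to the lure of the current node.
- When it plays an exit of kind (b), the next perception is $z'$ and the play moves to the attached trap.
- When it plays an exit of kind (a), the play stops at that label.

If $\mu$ is a label of the current node, then by Definition 4.1 every transition made so far is possible in $\mu$.

**4.4 Lemma.** *No policy is self-optimising in all the environments of a trap at $x_0$.*

**Proof.** The play either stops at a label or stays for ever in one node. One of these finitely many outcomes has positive probability.

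Suppose it is stopping at a label $\mu$. Then some finite history that ends with a fatal pair, say in cycle $k$, has positive probability in the play. It also has positive probability in $\mu$. Lemma 3.5(a) with $t=m-k$ gives $\liminf_m\frac1mL^{\pi\mu}_m>0$.

Suppose instead that it is staying for ever in a node, which must then have a lure $\nu$. Some finite history that enters this node, say after $k$ cycles, has positive probability and is followed, with positive conditional probability, by internal pairs only. This history has positive probability in $\nu$ as well, and the conditional probability is the same there. Lemma 3.5(b) with $\tau=k$ and $t=m-k$ gives $\liminf_m\frac1mL^{\pi\nu}_m>0$. □

The loss found here may be small, since a policy can wait for a long time before it takes an exit. Waiting is of little use in a narrow trap.

**4.5 Lemma.** *For every trap at $x_0$ of width at most $\rho$, every policy $\pi$ and every $t\ge 1$, some environment $\mu$ of the trap satisfies*

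$$L^{\pi\mu}_{nt}\ \ge\ c_\mu\,t\,\Big(\frac{\delta_\mu}{a}\Big)^{n}\Big(1+\frac{\rho}{\delta_\mu}\Big)^{-nt}-b_\mu .$$

**Proof.** Modify the play so that it also stops, at the lure of the current node, as soon as $t$ internal pairs of that node have been played. A branch has at most $n-1$ nodes, so the play stops within $(n-1)t$ cycles. By Lemma 4.3 it stops at some particular label $\mu$ with probability at least $a^{-n}$.

Consider a history that stops at this label, and compare its probabilities in the play and in $\mu$. The factors due to $\pi$ agree. There are fewer than $n$ moves between nodes, and each has probability at least $\delta_\mu$ in $\mu$. An internal transition at a node with lure $\nu$ is possible in $\mu$, and so

$$\nu_{xy}(x')\le\mu_{xy}(x')+\rho\le(1+\rho/\delta_\mu)\,\mu_{xy}(x').$$

These histories therefore have total probability at least $(\delta_\mu/a)^n(1+\rho/\delta_\mu)^{-nt}$ in $\mu$.

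If the label is attached to an exit, apply Lemma 3.5(a) with $m=nt$. If it is a lure, apply Lemma 3.5(b), where $\tau$ is the time at which the history, following the trap, enters its node, and $\tau=\infty$ if this never happens. □

## 5 A Shielded Policy

We now show that traps are the only obstacle. The first step is to find what the policy of Section 7 of [10] achieves without ergodicity. We give a full proof because we also need the convergence to be uniform. The error in the model is handled through the optimality equations, as in [9].

Consider MDPs on a given finite set of states, each with a given reward in $[0,1]$ and a given non-empty set of at most $a$ available actions. A **bottom component** of such an MDP is a strongly connected set $B$ of states that no available action can leave. Its optimal long run average value is a constant $g^B$.

**5.1 Lemma.** *There is a policy $\pi$ that, in every such MDP, enters a bottom component $B$ with probability 1, and that satisfies, for every $\delta>0$,*

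$$\liminf_{m\to\infty}\ \inf_{\mu:\,\delta_\mu\ge\delta}\Big(\frac1mV^{\pi\mu}_{1m}-\mathbf E\,g^B\Big)\ \ge\ 0 .$$

**Proof.** Episode $e$ has $e^2$ cycles. In the first $e$ of them the policy takes uniformly random available actions. It then forms the frequency estimate $\hat\mu$, using a uniform row for any pair not yet played. For the rest of the episode it follows the stationary policy $\sigma$ that Theorem 3.1 gives for $\hat\mu$, selected by a fixed rule.

Let $N$ be the number of states and let $0<\eta\le\delta/2$. Call episode $e$ *good* if, after its random phase, the agent is in a bottom component $B$, every pair of $B$ has been played, and the estimated rows of these pairs are within $\eta$ of the truth in the $\ell_1$ norm.

By Hoeffding's inequality and a union bound we can choose $i_0$, independently of $\mu$, so that with probability as close to 1 as we wish all estimates from $i_0$ or more samples are this accurate. In $N$ random cycles the agent enters a bottom component with probability at least $(\delta/a)^N$. Once there, it plays any given pair of the component within $N$ random cycles with at least the same probability. Hence episode $e$ is good with probability tending to 1, uniformly in $\mu$. In particular a bottom component is entered with probability 1.

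In a good episode, $\hat\mu$ and $\mu$ have the same possible transitions on $B$. So $\hat g:=g_{\hat\mu}$ is constant on $B$. Let $\hat h$ be $h_{\hat\mu}$ shifted to have minimum 0 on $B$. Along a possible transition from $x$ to $x'$, inequality (2) gives $\hat h(x')\le\frac2\delta(1+\hat h(x))$. Strong connectivity then gives $1+\hat h\le C:=(3/\delta)^N$ on $B$.

Replacing $\hat\mu$ by $\mu$ in (2), we find for all pairs of $B$

$$\mu_{xy}(r+\hat h)\le\hat g+\hat h(x)+\eta C,\qquad \mu_{x\sigma(x)}(r+\hat h)\ge\hat g+\hat h(x)-\eta C .$$

Summing the first inequality along a trajectory shows that $g^B\le\hat g+\eta C$. Summing the second shows that the rest of the episode has expected reward at least $(e^2-e)(g^B-2\eta C)-C$.

Since $\eta$ is arbitrary, the expected reward per cycle in episode $e$ is at least $\mathbf E g^B-o(1)$, uniformly in $\mu$. The result follows by averaging, as the current episode is a vanishing fraction of the time elapsed. □

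We run this policy behind a *shield* in the sense of [1], that is, a device that withholds some actions. Two ingredients come from the work on multiple-environment MDPs [13, 4]: keeping track of the environments that fit the transitions seen, and telling environments apart by repeated sampling inside an ergodic component.

**5.2 Theorem.** *Let $\rho>0$ and let $\mathcal K$ be a class with no trap at $x_0$ of width at most $\rho$. For every $\varepsilon>0$ there is a policy $\pi$ such that, for every $\delta>0$,*

$$\limsup_{m\to\infty}\ \sup_{\mu\in\mathcal K,\ \delta_\mu\ge\delta}\ \frac1mL^{\pi\mu}_m\ \le\ \varepsilon .$$

*If $\mathcal K$ has no trap at $x_0$ at all, this also holds with $\varepsilon=0$.*

**Proof.** Choose an integer $\ell\ge1$ with $2n^2a\exp(-\ell\rho^2/2)\le\varepsilon$. If there is no trap at $x_0$ at all, take $\rho=2$ and $\ell=1$ instead. Call a trap *narrow* if its width is at most $\rho$.

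*The memory.* The agent's memory $M$ holds the set of transitions seen so far and, for each pair, the outcomes of its first $\ell$ plays, as far as they have occurred. It has finitely many values and only ever grows. Let $\mathcal K_M$ consist of those $\mu\in\mathcal K$ such that

- every transition seen is possible in $\mu$, and
- for each pair with $\ell$ recorded outcomes, $\mu_{xy}$ is within $\rho/2$ of their frequencies in the maximum norm.

By Hoeffding's inequality, the probability that the true environment $\mu\in\mathcal K$ ever drops out of $\mathcal K_M$ is at most $\varepsilon$. If $\rho=2$ it never does.

*The shield.* Call $(x,M)$ *free* if there is no narrow trap at $x$ in $\mathcal K_M$. The initial position is free. Since subtrees of narrow traps are narrow traps,

$$\text{if }(x,M)\text{ is free, then }x\text{ lies in no room of any narrow trap in }\mathcal K_M. \tag{4}$$

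Call a pair $(x,y)$ *barred* by $M$ if it is fatal in some member of $\mathcal K_M$, or if for some $x'$ there is a narrow trap at $x'$ in $\{\mu\in\mathcal K_M:\mu_{xy}(x')>0\}$.

At a free position $(x,M)$ some pair $(x,y)$ is not barred. Otherwise we could take the room $\{x\}$ and attach to each exit the environment or trap that bars it. By (4) this would be a narrow trap at $x$ in $\mathcal K_M$.

Suppose an unbarred pair $(x,y)$ is played, with outcome $x'$ and new memory $M'$. Then $\mathcal K_{M'}\subseteq\{\mu\in\mathcal K_M:\mu_{xy}(x')>0\}$, so $(x',M')$ is free.

The free positions, with the unbarred actions available, therefore form a finite MDP. Its states, actions and rewards are known, and its transition probabilities are those of the true environment $\mu$. Let $\pi$ be the policy of Lemma 5.1 for this MDP.

*Bottom components.* Let $B$ be a bottom component. As the memory only grows, it has a constant value $M$ on $B$. So $B=Z\times\{M\}$ for some $Z\subseteq\mathcal X$. The unbarred pairs on $Z$ form an ergodic component $J$ of $\mu$, with $g^B=g^J_\mu$. Playing these pairs cannot change $M$. Hence each of them has $\ell$ recorded outcomes, and all their transitions that are possible in $\mu$ have been seen.

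We claim that $J$ is not poor if $\mu\in\mathcal K_M$. Suppose it were. Take the room $Z$ with lure $\mu$, and attach to each exit the environment or trap that bars it. All the environments used lie in $\mathcal K_M$. Thus the transitions from $J$ that are possible in $\mu$ are possible in each of them, and their rows on $J$ are within $\rho$ of those of $\mu$. By (4) no room of an attached trap meets $Z$. We have built a narrow trap in $\mathcal K_M$ at a free position, which is a contradiction.

*The value.* Until $\mu$ drops out of $\mathcal K_M$, no pair that is fatal in $\mu$ is played. So $g_\mu(x_k)$, stopped at that time, is a martingale with values in $[0,1]$. If $\mu$ never drops out, then by the claim its limit is $g^B$. Therefore $g_\mu(x_0)\le\mathbf E g^B+\varepsilon$, and Lemma 5.1 completes the proof. □

## 6 Self-Optimising Sequences

A sequence of policies may take risks that vanish as the lifetime grows. This lets it escape any trap of positive width. The only difficulty is that it must commit to some finite accuracy for each lifetime.

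**6.1 Theorem.** *A class $\mathcal C$ admits a self-optimising sequence if and only if there are classes $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ with union $\mathcal C$ and numbers $\rho_k>0$ such that $\mathcal C_k$ has no trap at $x_0$ of width at most $\rho_k$.*

**Proof.** Suppose such classes exist. By Theorem 5.2 there are policies $\pi^{(k)}$ and numbers $m_1<m_2<\cdots$ such that $\pi^{(k)}$ has loss at most $2m/k$ whenever $m\ge m_k$, $\mu\in\mathcal C_k$ and $\delta_\mu\ge1/k$. Put $\pi_m:=\pi^{(k)}$ for $m_k\le m<m_{k+1}$, and choose the earlier policies arbitrarily. Each $\mu\in\mathcal C$ meets the two conditions for all large $k$, so this sequence is self-optimising.

Conversely, let $(\pi_m)$ be self-optimising. Let $\mathcal C_k$ consist of those $\mu\in\mathcal C$ with $\delta_\mu\ge1/k$ and

$$L^{\pi_{nt}\mu}_{nt}<\tfrac13\,c_\mu\,t\,(\delta_\mu/a)^n-b_\mu\qquad\text{for all }t\ge k .$$

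These classes increase, and their union is $\mathcal C$ because the left side is $o(t)$. Put $\rho_k:=1/(nk^2)$. For $\mu\in\mathcal C_k$ we have

$$(1+\rho_k/\delta_\mu)^{-nk}\ge\big(1+\tfrac1{nk}\big)^{-nk}>\tfrac13 .$$

A trap at $x_0$ in $\mathcal C_k$ of width at most $\rho_k$ would thus contradict Lemma 4.5 with $t=k$ and $\pi=\pi_{nk}$. □

For many classes only traps of width 0 matter. To say for which, we need a notion from topology. A set of reals is a **Q-set** if all its subsets are $F_\sigma$ in the relative topology. The least size of a set of reals that is not a Q-set is denoted $\mathfrak q_0$ [2], and $\aleph_1\le\mathfrak q_0\le2^{\aleph_0}$.

A separable metric space of size less than $2^{\aleph_0}$ is zero-dimensional, and so embeds in $\mathbb R$. Hence in any separable metric space of size less than $\mathfrak q_0$ all subsets are $F_\sigma$. We use this through a standard separation argument.

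**6.2 Lemma.** *Let a metric space $P$ be partitioned into finitely many $F_\sigma$ sets. Then $P$ is an increasing union of sets $P_k$ such that any two points of $P_k$ at distance less than $1/k$ lie in the same part.*

**Proof.** Write part $i$ as an increasing union of closed sets $F^i_j$. Put a point of part $i$ into $P_k$ if, for some $j\le k$, it lies in $F^i_j$ and has distance at least $1/k$ from all $F^{i'}_j$ with $i'\ne i$. These sets increase to $P$. Given two points of $P_k$ in different parts, the condition on the point with the larger $j$ shows that they are at least $1/k$ apart. □

**6.3 Theorem.** *Let the class $\mathcal C$ be $\sigma$-compact, or of size less than $\mathfrak q_0$. The following are equivalent.*

*(i) $\mathcal C$ admits a self-optimising sequence.*

*(ii) Every subclass with at most $a^{n-1}$ members admits a self-optimising sequence.*

*(iii) $\mathcal C$ has no trap at $x_0$ of width 0.*

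Countable, open, closed and semi-algebraic classes are all $\sigma$-compact.

**Proof.** Clearly (i) implies (ii). The environments of a trap at $x_0$ of width 0 form a class with at most $a^{n-1}$ members. Any increasing union that exhausts this finite class contains it at some stage, so by Theorem 6.1 it admits no sequence. Thus (ii) implies (iii). We assume (iii) and verify the condition of Theorem 6.1.

*The $\sigma$-compact case.* Write $\mathcal C$ as an increasing union of compact sets, and intersect the $k^{th}$ with $\Omega_k$ to obtain $\mathcal C_k$. Suppose that $\mathcal C_k$ had traps at $x_0$ with widths tending to 0. Along a subsequence they have the same skeleton and their labels converge in $\mathcal C_k$. By Lemma 3.6 the limiting labels have the same types. They form a trap of width 0, contrary to (iii).

*The case $|\mathcal C|<\mathfrak q_0$.* For a set $G$ of pairs, let $\mu|_G$ be the list of rows of $\mu$ on $G$, and let $P^G:=\{\mu|_G:\mu\in\mathcal C\}$. For $p\in P^G$ put $\mathcal C(p):=\{\mu\in\mathcal C:\mu|_G=p\}$. Let $\varphi(p)$ list the types of the members of $\mathcal C(p)$ and the skeletons of the traps of width 0 in $\mathcal C(p)$.

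The function $\varphi$ has finitely many values, and its level sets in $P^G$ are $F_\sigma$. Let $P^G_k$ be the sets that Lemma 6.2 gives for this partition. The classes

$$\mathcal C_k:=\{\mu\in\mathcal C:\ \mu|_G\in P^G_k\text{ for all }G\}$$

increase to $\mathcal C$.

We prove the following by induction on the trap. Let $T$ be a trap in $\mathcal C_k$ of width less than $1/(2k)$, and suppose that any two of its environments differ by less than $1/k$ on $G$. Then for each environment $\mu$ of $T$, the class $\mathcal C(\mu|_G)$ contains a trap of width 0 with the skeleton of $T$.

Let $G':=G\cup J$, where $J$ is the set of internal pairs of the root. Any two environments of $T$ differ by less than $1/k$ on $G'$. So $\varphi(\mu'|_{G'})=\varphi(\mu|_{G'})$ for every environment $\mu'$ of $T$. This list therefore contains the type of each label of the root and, by induction, the skeleton of each attached trap. We can thus replace these labels by members of $\mathcal C(\mu|_{G'})$ of the same types, and the attached traps by traps of width 0 in $\mathcal C(\mu|_{G'})$ with the same skeletons. All the new labels agree with $\mu$ on $G\cup J$, which completes the induction.

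Taking $G$ empty, (iii) shows that $\mathcal C_k$ has no trap at $x_0$ of width at most $1/(3k)$. □

Some restriction on the class is needed. Take the perceptions *heads*, *tails*, *heaven* and *hell*, with rewards $\frac12,\frac12,1,0$, and start at heads. Heaven and hell are absorbing. Elsewhere the action *toss* gives heads with probability $p$ and tails otherwise. The action *open* leads to heaven in the environment $\mu^+_p$, and to hell in $\mu^-_p$. For disjoint non-empty sets $A,B\subseteq(0,1)$ let

$$\mathcal C_{A,B}:=\{\mu^+_p:p\in A\}\cup\{\mu^-_q:q\in B\}.$$

With one environment of each kind this is essentially the gap between almost-sure and limit-sure winning in [13]. The last condition below is a version of the criterion of Dembo and Peres [6] for discerning two hypotheses.

**6.4 Theorem.** *The class $\mathcal C_{A,B}$ admits no self-optimising policy, but each of its countable subclasses admits a self-optimising sequence. The whole class admits a self-optimising sequence if and only if $A$ and $B$ are both $F_\sigma$ in $A\cup B$.*

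**Proof.** The only fatal pairs are those that open the door from heads or tails in some $\mu^-_q$. The only poor component consists of the two pairs that toss the coin in some $\mu^+_p$. Each $p\in A$ and $q\in B$ therefore give a trap at $x_0$ with one node and width $|p-q|$. Conversely, every trap has a node without children. All exits of this node are fatal in their labels, so it has a lure $\mu^+_p$ and a label $\mu^-_q$, and the width is at least $|p-q|>0$.

Lemma 4.4 and Theorem 6.3 now give the first two claims. By Theorem 6.1, a sequence exists exactly when $A$ and $B$ are increasing unions of sets $A_k$ and $B_k$ at positive distance from each other. In that case the closure of each $A_k$ misses $B$, so $A$ is $F_\sigma$ in $A\cup B$, and likewise $B$. The converse is Lemma 6.2. □

For example, let $A$ be the rationals and $B$ the irrationals in $(0,1)$. By Baire's theorem there is no self-optimising sequence, although every countable subclass has one.

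**6.5 Corollary.** *Over all finite perception and action spaces, the least size of a class that admits no self-optimising sequence, while all its finite subclasses do, is $\mathfrak q_0$. Whether there is such a class of size $\aleph_1$ is independent of ZFC, provided that ZFC is consistent.*

**Proof.** Theorem 6.3 excludes smaller classes. For a class of size $\mathfrak q_0$, take a set $P\subseteq(0,1)$ of this size with a subset $A$ that is not $F_\sigma$ in $P$, and use $\mathcal C_{A,P\setminus A}$.

The continuum hypothesis gives $\mathfrak q_0=\aleph_1$. Under Martin's axiom every set of reals of size less than $2^{\aleph_0}$ is a Q-set [11], so this axiom together with $2^{\aleph_0}>\aleph_1$ gives $\mathfrak q_0>\aleph_1$. Each of these two assumptions is consistent relative to ZFC [7]. □

An independence result for a different learning problem appears in [3].

## 7 Classes of Finite MDPs Admit Self-Optimising Policies Exactly When Their Small Subclasses Do

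We return to a single policy. Here the topology of the class plays no part.

**7.1 Theorem.** *Let $\mathcal C$ be any class of stationary MDPs with the same $n$ perceptions, $a$ actions, reward function and starting perception $x_0$. The following are equivalent.*

*(i) $\mathcal C$ admits a self-optimising policy.*

*(ii) Every subclass with at most $a^{n-1}$ members admits a self-optimising policy.*

*(iii) $\mathcal C$ has no trap at $x_0$.*

The reason for the contrast with Section 6 is that one policy cannot let its risks vanish with the lifetime. Any risk it takes is taken at a definite cycle and has a definite probability. Frequencies never exclude an environment with certainty, so they cannot justify a pair that might be fatal. Only the set of transitions seen can do that, and this set has finitely many values.

**Proof.** Clearly (i) implies (ii). By Lemmas 4.3 and 4.4, the environments of a trap at $x_0$ form a subclass with at most $a^{n-1}$ members that admits no self-optimising policy. So (ii) implies (iii). Finally, (iii) implies (i) by Theorem 5.2 with $\varepsilon=0$. □

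By Lemma 3.3 an ergodic environment has no fatal pair, while by Lemma 4.3 every trap needs one. This recovers the theorem of [10] for the given spaces.

The number $a^{n-1}$ cannot be lowered in Theorem 7.1 or in Theorem 6.3.

**7.2 Theorem.** *Let $n,a\ge2$, let $r$ be non-constant and let $x_0$ have the largest reward. There is a class of $a^{n-1}$ deterministic environments that admits no self-optimising sequence, although every proper subclass admits a self-optimising policy.*

**Proof.** Number the perceptions so that $x_0=1$ and $r(n)<r(1)$. For each word $w\in\mathcal Y^{n-1}$ define an environment $\mu^w$ as follows. At perception $i<n$ the action $w_i$ leads to $i+1$, and every other action leads to 1. Perception $n$ is absorbing. The optimal long run average value is $r(1)$ from every $i<n$, so the pair $(n-1,w_{n-1})$ is fatal in $\mu^w$.

For each $1\le i\le n-1$ and each word $u$ of length $i-1$, take a node with room $\{i\}$ and no internal pairs. To its exit $(i,y)$ attach the node of the word $uy$ if $i<n-1$, and the environment $\mu^{uy}$ if $i=n-1$. This is a trap at $x_0$ of width 0. By Theorem 6.3 the class admits no sequence.

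Now remove $\mu^w$. Let the agent play $w_i$ at perception $i$ until a transition first leads to 1. In every remaining environment this happens within $n-1$ cycles, without a visit to $n$. The first cycle has shown whether $w_1$ keeps the agent at 1. If it does, the agent plays $w_1$ for ever, and otherwise it plays any other action for ever. This policy is self-optimising. □

Our construction also shows that very few policies are ever needed.

**7.3 Corollary.** *For fixed $\mathcal X$, $\mathcal Y$, $r$ and $x_0$ there is a finite set of policies such that every class that admits a self-optimising policy admits one from this set.*

**Proof.** With $\rho=2$ and $\ell=1$, the policy of Theorem 5.2 depends on the class only through the lists of free positions and barred pairs. There are finitely many such lists. □

If the policy must succeed wherever it is started, a much smaller test is enough.

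**7.4 Corollary.** *A class admits a policy that is self-optimising from every starting perception if and only if each subclass with at most $(n-1)(a-1)+1$ members does.*

**Proof.** The policy sees its starting perception. So if there is no such policy, Theorem 7.1 gives a trap in the class at some perception. A node of this trap without children is itself a trap, at each perception of its room $Z$. It has at most $|Z|(a-1)+1$ labels, and $|Z|\le n-1$. By Lemma 4.4 these labels form a subclass with no such policy. The other direction is clear. □

Theorem 7.1 depends on the environments being stationary MDPs. Suppose that a door leads to hell during the first $k$ cycles and to heaven afterwards, where $k$ is unknown and waiting pays $\frac12$ per cycle. Any finitely many values of $k$ can be served by waiting long enough. But a policy that never opens the door fails for every $k$, and one that opens it in cycle $k$ with positive probability fails for that $k$.
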